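# A Necessary and Sufficient Constraint Qualification for Robust Directional Envelope Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonconvex programs in finite dimensions with finitely many $C^1$ constraints and uniformly compact feasible sets. We introduce a constraint qualification that adds one requirement to the Mangasarian–Fromovitz condition: at each feasible point near an optimal solution, complementary slackness holds either for all multipliers of that solution or for none. For a $C^1$ objective, this qualification at every optimal solution makes the value function directionally differentiable, with a max–min envelope formula. If it fails at some solution, directional differentiability is destroyed by a suitable shift of the constraints together with an arbitrarily $C^1$-small change of the objective that preserves this solution and its multipliers. The qualification is strictly weaker than the strict Mangasarian–Fromovitz condition, and than the Mangasarian–Fromovitz condition combined with relaxed constant rank. Sufficiency extends to Clarke regular Lipschitz objectives. Under an error bound, we also obtain the corresponding exact condition for a fixed parameterization and a single direction.

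# 1 Introduction

An envelope theorem expresses the marginal value of a parameter in terms of optimal solutions and their Karush–Kuhn–Tucker (KKT) multipliers. When a solution has several multipliers, one must decide which of them prices a given change of the parameter. In regular concave programs, the answer is the least favorable one. In nonconvex programs there may be no answer, since the value function need not have directional derivatives even under the Mangasarian–Fromovitz constraint qualification (MFCQ).

Morand, Reffett and Tarafdar [21, Theorem 9] avoid this difficulty by imposing the strict Mangasarian–Fromovitz constraint qualification (SMFCQ), which makes the multiplier unique. For $C^1$ data and uniformly compact feasible sets, they obtain

$$V'(s;x)=\max_{a\in A^*(s)}L_s(a,s,\lambda,\mu)\cdot x .$$

Here $V$ is the value function, $A^*(s)$ the set of optimal solutions, and $L$ the Lagrangian. Uniqueness is restrictive: it fails, for instance, at some kinks of budget sets with block pricing.

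In this paper we determine, in the same setting, exactly how far SMFCQ can be weakened. We say that *common slackness* holds at a solution if, at every nearby feasible point, complementary slackness holds either for all of its multipliers or for none. Our main result, Theorem 13, shows that the following are equivalent for a $C^1$ objective.

- MFCQ and common slackness hold at every optimal solution.
- Directional differentiability is *robust*: it holds for every $C^1$ parameterization of the given constraints with uniformly compact feasible sets, and for every $C^1$ objective whose solutions are among the given ones and have the same gradients.

When these hold, the derivative is the maximum over solutions of the minimum over multipliers of $L_s\cdot x$.

Three further results accompany this one. The sufficiency part extends to Clarke regular Lipschitz objectives (Corollary 10). Under an error bound, a weaker condition plays the same role for a fixed parameterization and direction (Theorems 9 and 12). Finally, a constraint system with compact feasible set yields directional envelopes for *all* $C^1$ objectives and all such parameterizations exactly when, at each feasible point, MFCQ holds and every nearby pattern of binding constraints also occurs in the linearized cone (Corollary 14).

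# 2 Existing Literature

Under MFCQ, Gauvin and Tolle [11] and Gauvin and Dubeau [9] bound the Dini derivatives of the value function below by a max–min, and above by a max–max, over solutions and multipliers. Two kinds of constraint qualification are known to close this gap.

The first is uniqueness of the multiplier, which Kyparisis [16] showed to be equivalent to SMFCQ. This is the approach of [21] and of Bonnans and Shapiro [6, Theorem 4.26]; see [22] for further envelope theorems for Lipschitz programs. Bai and Ye [5] obtain directional differentiability with unique multipliers while weakening MFCQ to directional Robinson stability, a form of error bound.

The second is constant rank. Janin [15] proved the max–min formula under MFCQ when every subfamily of binding gradients has locally constant rank. Minchenko and Stakhovski [20] and Guo, Lin, Ye and Zhang [14] use the relaxed constant rank condition, which concerns only subfamilies containing all the equalities. Bai and Ye [4, Proposition 4.3] combine it with directional Robinson stability.

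These are the closest earlier results, and all are sufficient conditions. Both uniqueness and relaxed constant rank imply common slackness, and an example in Section 4.2 satisfies common slackness and neither of them. Some of these papers also relax compactness or treat more general constraint sets. We do not pursue those refinements.

Other results restrict the objective as well, through concavity (Gol'stein [12], Milgrom and Segal [18]) or second-order sufficient conditions (Gauvin and Janin [10], Auslender and Cominetti [3]). Our theorems do not contain these results. Nor do they conflict with them, since those hypotheses are not preserved by $C^1$-small changes of the objective.

Several ideas used below come from elsewhere. Testing a qualification against a class of objectives goes back to Gould and Tolle [13], and exact penalization is used as in Clarke [7]. The set of feasible points satisfying complementary slackness appears in the theory of identifiable sets of Drusvyatskiy and Lewis [8]. The first two steps in the proof of Proposition 7 are an Ekeland-type argument, in the spirit of the linear growth property of such sets in Lewis and Tian [17]. Rank conditions on one distinguished family of constraints, or along a submanifold only, have been used to study optimality conditions in [2], [19] and [1]. Proposition 4(b) and (c) are conditions of that kind, and (b) is close to the observation in [2] that constant rank forces certain inequalities to hold as equalities.

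Section 3 describes the programs and the constraint qualifications. Section 4 proves the envelope theorems and their converses. Section 5 gives applications, and the appendix collects the facts from nonsmooth analysis that we use.

# 3 Lipschitz Optimization Problems

Consider the program

$$V(s)=\max_{a\in D(s)}f(a,s),\qquad D(s)=\{a\in\mathbf R^n: g(a,s)\le 0,\ h(a,s)=0\},\tag{3.1}$$

where $s\in\mathbf R^m$, $g=(g^1,\dots,g^p)$ and $h=(h^1,\dots,h^q)$. All restrictions on actions are listed among the constraints. We write $A^*(s)$ for the set of optimal solutions, and put $V(s)=-\infty$ if $D(s)$ is empty. We fix a reference parameter $\bar s$ and maintain the following throughout.

*Assumption 1: (a) $f$ is locally Lipschitz. (b) $g$ and $h$ are $C^1$. (c) $D(\bar s)$ is nonempty, and the sets $D(s)$, for $s$ near $\bar s$, lie in a common compact set.*

Write $c=(g,h)$ and $\sigma=(\lambda,\mu)\in\mathbf R^p_+\times\mathbf R^q$, so that $L=f-\sigma\cdot c$. Subscripts $a$ and $s$ denote partial derivatives. For $a\in D(\bar s)$ and $v\in\mathbf R^n$, let

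$$I(a)=\{i:g^i(a,\bar s)=0\},$$

$$K(a,v)=\{\sigma\in\mathbf R^p_+\times\mathbf R^q:\ \lambda_i=0\text{ for }i\notin I(a),\ \ c_a(a,\bar s)^T\sigma=v\}.$$

For smooth $f$, the set $K(a,f_a(a,\bar s))$ is the set of KKT multipliers.

Note that $\sigma\cdot c(b,s)\le0$ whenever $b\in D(s)$. For $b\in D(\bar s)$, the complementary slackness equation $\sigma\cdot c(b,\bar s)=0$ says that $\lambda$ is supported in $I(b)$. It therefore depends on $b$ only through $I(b)$.

**Definition 1** *MFCQ holds at $\bar a\in D(\bar s)$ if $K(\bar a,0)=\{0\}$.*

This is the standard dual form of MFCQ. Since $K(\bar a,v)+K(\bar a,0)\subset K(\bar a,v)$, it holds whenever some $K(\bar a,v)$ is a singleton.

We measure infeasibility by $r(a,s)=\sum_i g^i(a,s)^++\sum_j|h^j(a,s)|$.

**Definition 2** *The error bound holds at $\bar a\in D(\bar s)$ in direction $x$ if there are $\kappa,\delta>0$ such that*

$$\operatorname{dist}(a,D(\bar s+tx))\le\kappa\, r(a,\bar s+tx)\qquad\text{for }|a-\bar a|<\delta,\ 0\le t<\delta .\tag{3.2}$$

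By Robinson's theorem [23], MFCQ at $\bar a$ gives a constant $\kappa$ with $\operatorname{dist}(a,D(s))\le\kappa r(a,s)$ for all $(a,s)$ near $(\bar a,\bar s)$. So MFCQ implies the error bound in every direction. Directional Robinson stability [4, 5] requires the same inequality on a conical neighborhood of the ray, and so also implies (3.2).

The new condition is the following.

**Definition 3** *Common slackness holds at $(\bar a,v)$ if, for every $b\in D(\bar s)$ sufficiently close to $\bar a$, the equation $\sigma\cdot c(b,\bar s)=0$ holds either for all $\sigma\in K(\bar a,v)$ or for none. The Common Slackness Constraint Qualification (CSCQ) holds at $(\bar a,v)$ if, in addition, MFCQ holds at $\bar a$.*

The definition involves only the unperturbed constraints, and uses their derivatives only at $\bar a$. The next proposition gives ways to verify it.

**Proposition 4** *Suppose $K=K(\bar a,v)$ is nonempty. Let $J=\{i:\lambda_i>0\text{ for some }\sigma\in K\}$, and let $c^J$ consist of $g^i(\cdot,\bar s)$, $i\in J$, and $h(\cdot,\bar s)$. Each of the following implies common slackness at $(\bar a,v)$:*

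*(a) $K$ is a singleton;*

*(b) the Jacobian of $c^J$ has constant rank near $\bar a$;*

*(c) some subfamily $c^B$ of $c^J$ has linearly independent gradients at $\bar a$, and $c^B(a)=0$ implies $c^J(a)=0$ for $a$ near $\bar a$.*

**Proof.** Case (a) is immediate. In case (b), take a maximal subfamily $c^B$ with independent gradients at $\bar a$. Near $\bar a$ these gradients span those of $c^J$, so $c^J$ is locally constant on the manifold $\{c^B=0\}$. Hence (c) holds.

Assume (c), and suppose common slackness fails along feasible points $b_k\to\bar a$. Passing to a subsequence with $I(b_k)$ constant, we find a single $\sigma\in K$ with $\sigma\cdot c(b_k,\bar s)=0$ for all $k$, while $c^J(b_k)\ne0$. Then $\varepsilon_k=|c^B(b_k)|$ is positive for large $k$ and tends to zero.

The implicit function theorem gives points $z_k$ with $c^B(z_k)=0$ and $|b_k-z_k|=O(\varepsilon_k)$. Along a subsequence, $(b_k-z_k)/\varepsilon_k\to d$. Since $c^J(z_k)=0$,

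$$c^J(b_k)/\varepsilon_k\to w:=c^J_a(\bar a)d .$$

The vector $w$ is nonzero, its inequality components are nonpositive, and its equality components vanish. As $K$ is convex, it contains some $\sigma^*$ with $\lambda_i^*>0$ for all $i\in J$. Restricting multipliers to the components of $c^J$, we get both $v\cdot d=\sigma\cdot w=0$ and $v\cdot d=\sigma^*\cdot w<0$, a contradiction. ■

By (a), SMFCQ implies CSCQ. By (b), so does MFCQ together with relaxed constant rank. In fact (b) asks for constant rank of just one family, and only at $s=\bar s$.

Common slackness for all $v$ has a simple description. Let

$$C(\bar a)=\{d: g^i_a(\bar a,\bar s)\cdot d\le0\text{ for }i\in I(\bar a),\ \ h_a(\bar a,\bar s)d=0\}$$

be the linearized cone. We say that the *face condition* holds at $\bar a$ if, for every $b\in D(\bar s)$ near $\bar a$, there is $d\in C(\bar a)$ with

$$I(b)=\{i\in I(\bar a):g^i_a(\bar a,\bar s)\cdot d=0\}.\tag{3.3}$$

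**Proposition 5** *Common slackness holds at $(\bar a,v)$ for every $v$ if and only if the face condition holds at $\bar a$.*

**Proof.** Given (3.3) and $\sigma\in K(\bar a,v)$, the vector $\lambda$ is supported in $I(b)$ if and only if $\sum_i\lambda_i\,g^i_a\cdot d=0$. This sum equals $v\cdot d$, which does not depend on $\sigma$.

Conversely, for $b$ close enough to $\bar a$, the set $I=I(b)\subset I(\bar a)$ is the binding set of feasible points arbitrarily close to $\bar a$. Let $\lambda$ be the indicator vector of $I$, and put $\sigma=(\lambda,0)$ and $v=c_a^T\sigma$. By common slackness, the inequality part of every element of $K(\bar a,v)$ is supported in $I$.

Let $C_I=\{d\in C(\bar a):g_a^i\cdot d=0\text{ for }i\in I\}$, and let $j\in I(\bar a)\setminus I$. Suppose $g_a^j\cdot d=0$ on $C_I$. Farkas' lemma then gives $\nu=(\alpha,\beta)$ with $c_a^T\nu=0$, where $\alpha$ is supported in $I(\bar a)$, is nonnegative outside $I$, and has $\alpha_j>0$. For small $\varepsilon>0$ we get $\sigma+\varepsilon\nu\in K(\bar a,v)$, which is impossible. So some $d_j\in C_I$ has $g^j_a\cdot d_j<0$, and $d=\sum_jd_j$ satisfies (3.3). ■

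## 3.1 Sustained Multipliers

We now bring in a direction $x\in\mathbf R^m$. With $\bar a$ and $x$ understood, put

$$\pi(\sigma)=-\sigma\cdot c_s(\bar a,\bar s)x .$$

This is the value that $\sigma$ assigns to the movement of the constraints. Suppose $a_k,b_k\to\bar a$, $t_k\to0^+$ and $|a_k-b_k|=O(t_k)$. Because $c$ is $C^1$, every $\sigma\in K(\bar a,v)$ satisfies

$$\sigma\cdot c(a_k,\bar s+t_kx)-\sigma\cdot c(b_k,\bar s)=v\cdot(a_k-b_k)-t_k\pi(\sigma)+o(t_k).\tag{3.4}$$

**Definition 6** *A multiplier $\sigma\in K(\bar a,v)$ is sustained in direction $x$ if there are $t_k\to0^+$ and $a_k\to\bar a$ with*

$$a_k\in D(\bar s+t_kx),\qquad\sigma\cdot c(a_k,\bar s+t_kx)=0 .\tag{3.5}$$

*The pair $(\bar a,v)$ is consistent in direction $x$ if every multiplier sustained in that direction minimizes $\pi$ over $K(\bar a,v)$.*

The difficulty is that $a_k$ may approach $\bar a$ much more slowly than $t_k$ approaches zero, so we cannot linearize around $\bar a$. The next proof finds a suitable comparison point within $O(t_k)$ of $a_k$.

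**Proposition 7** *If the error bound holds at $\bar a$ in direction $x$, and common slackness holds at $(\bar a,v)$, then $(\bar a,v)$ is consistent in direction $x$.*

**Proof.** Let $\sigma\in K=K(\bar a,v)$ satisfy (3.5). Put $\varphi=\sigma\cdot c(\cdot,\bar s)$, so that $\varphi\le0$ on $D(\bar s)$ and $\nabla\varphi(\bar a)=v$. Let

$$M=\{b\in D(\bar s):\sigma'\cdot c(b,\bar s)=0\text{ for all }\sigma'\in K\}.$$

*Step 1. There is $\theta>0$ such that every $b\in D(\bar s)\setminus M$ near $\bar a$ admits $b'\in D(\bar s)$ with $\varphi(b')-\varphi(b)>\theta|b'-b|$.*

Let $\mathcal I$ be the family of subsets of $I(\bar a)$ that contain the support of $\lambda'$ for no $\sigma'\in K$. For $I\in\mathcal I$, Farkas' lemma gives a unit vector $d_I$ with

$$g_a^i(\bar a,\bar s)\cdot d_I\le0\ \ (i\in I),\qquad h_a(\bar a,\bar s)d_I=0,\qquad v\cdot d_I>0 .$$

As $\mathcal I$ is finite, we can choose $\theta>0$ with $v\cdot d_I\ge4\theta$ for all $I\in\mathcal I$.

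If $b\in D(\bar s)\setminus M$ is near $\bar a$, common slackness gives $I(b)\in\mathcal I$. Put $d=d_{I(b)}$. For small $\tau>0$ the constraints outside $I(b)$ remain slack at $b+\tau d$. Hence

$$r(b+\tau d,\bar s)\le\eta(b)\tau+o(\tau),$$

where $\eta(b)\to0$ as $b\to\bar a$, by continuity of $c_a$. By (3.2) with $t=0$, there is $b_\tau\in D(\bar s)$ with $|b_\tau-b-\tau d|\le\kappa\eta(b)\tau+o(\tau)$. Also $\nabla\varphi(b)\to v$ as $b\to\bar a$. So, for $b$ close enough to $\bar a$ and then $\tau$ small enough,

$$|b_\tau-b|\le2\tau,\qquad\varphi(b_\tau)-\varphi(b)\ge3\theta\tau .$$

Take $b'=b_\tau$.

*Step 2. For large $k$ there are $b_k\in M$ with $|a_k-b_k|=O(t_k)$.*

By (3.5), $r(a_k,\bar s)=O(t_k)$ and $\varphi(a_k)=O(t_k)$. The error bound gives $z_k\in D(\bar s)$ with $|a_k-z_k|=O(t_k)$, and then $\varphi(z_k)=O(t_k)$. Let $b_k$ maximize $\varphi(b)-\theta|b-z_k|$ over the compact set $D(\bar s)$. Then

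$$\theta|b_k-z_k|\le\varphi(b_k)-\varphi(z_k)\le-\varphi(z_k)=O(t_k).$$

In particular $b_k\to\bar a$. By the triangle inequality, $\varphi(b')-\varphi(b_k)\le\theta|b'-b_k|$ for all $b'\in D(\bar s)$. Step 1 therefore forces $b_k\in M$ for large $k$.

*Step 3.* Pass to a subsequence with $(a_k-b_k)/t_k\to y$. For any $\sigma'\in K$, the left side of (3.4), written for $\sigma'$, is nonpositive. For $\sigma$ it is zero. Dividing by $t_k$ gives $\pi(\sigma)=v\cdot y\le\pi(\sigma')$. ■

# 4 Differentiability of the Value Function

Below, $\partial f$ is the Clarke gradient in $(a,s)$ jointly, and its elements are written $\zeta=(\zeta_a,\zeta_s)$.

## 4.1 Differential Bounds

The lower bound in the next lemma follows the classical linearization argument. The upper bound needs only sustained multipliers.

**Lemma 8** *Suppose the error bound holds in direction $x$ at every point of $A^*(\bar s)$.*

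*(i) There are $\bar a\in A^*(\bar s)$, $\zeta\in\partial f(\bar a,\bar s)$, and $\sigma\in K(\bar a,\zeta_a)$ sustained in direction $x$, such that*

$$D^+V(\bar s;x)\le\zeta_s\cdot x+\pi(\sigma).$$

*(ii) If $\bar a\in A^*(\bar s)$ and $f$ is Clarke regular at $(\bar a,\bar s)$, then for every $\zeta\in\partial f(\bar a,\bar s)$ the set $K(\bar a,\zeta_a)$ is nonempty, and*

$$D_+V(\bar s;x)\ge\zeta_s\cdot x+\min_{\sigma\in K(\bar a,\zeta_a)}\pi(\sigma).$$

**Proof.** For $\bar a\in A^*(\bar s)$, with derivatives taken at $(\bar a,\bar s)$, let

$$Y=\{y: g_a^i\cdot y+g^i_s\cdot x\le0\text{ for }i\in I(\bar a),\ \ h_ay+h_sx=0\}.$$

Since $r(\bar a,\bar s+tx)=O(t)$, there are $a_t\in D(\bar s+tx)$ with $|a_t-\bar a|=O(t)$. Thus $D_+V(\bar s;x)>-\infty$. Any cluster point of $(a_t-\bar a)/t$ lies in $Y$, so $Y\neq\emptyset$.

(i) Take real numbers $\gamma_k$ increasing strictly to $D^+V(\bar s;x)\in(-\infty,+\infty]$. Choose $t_k\to0^+$ with $V(\bar s+t_kx)>V(\bar s)+\gamma_kt_k$. Maximize

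$$\Phi_k(a,t)=f(a,\bar s+tx)-\gamma_kt-N_k\big((t-t_k)^+\big)^2$$

over the compact set $\{(a,t):0\le t\le2t_k,\ a\in D(\bar s+tx)\}$. Here $N_k>0$ is so large that $\Phi_k\le V(\bar s)$ at feasible points with $t=2t_k$. The same inequality holds at $t=0$, whereas the maximum exceeds $V(\bar s)$. So a maximizer $(a_k,\tau_k)$ has $0<\tau_k<2t_k$.

Put $s_k=\bar s+\tau_kx$. Along a subsequence, $a_k\to\bar a\in D(\bar s)$. Since $f(a_k,s_k)>V(\bar s)+\gamma_1\tau_k$, we have $\bar a\in A^*(\bar s)$.

Let $\kappa$ be the constant of (3.2) at $\bar a$, and $\ell$ a Lipschitz constant of $f$ near $(\bar a,\bar s)$. Fix a large $k$. For $(a,t)$ near $(a_k,\tau_k)$, let $a'$ be a point of $D(\bar s+tx)$ nearest to $a$. Then

$$\Phi_k(a,t)\le\Phi_k(a',t)+\ell|a-a'|\le\Phi_k(a_k,\tau_k)+\ell\kappa\,r(a,\bar s+tx).$$

Hence $(a_k,\tau_k)$ is an unconstrained local maximizer of $\Phi_k(a,t)-\ell\kappa\,r(a,\bar s+tx)$. The calculus rules in the appendix give $\zeta^k\in\partial f(a_k,s_k)$ and $\sigma^k\in\mathbf R_+^p\times\mathbf R^q$ such that

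$$\zeta_a^k=c_a(a_k,s_k)^T\sigma^k,$$

$$\zeta^k_s\cdot x-\sigma^k\cdot c_s(a_k,s_k)x=\gamma_k+2N_k(\tau_k-t_k)^+\ge\gamma_k .$$

Moreover, the components of $\sigma^k$ are bounded in absolute value by $\ell\kappa$, and $\lambda^k_i=0$ unless $g^i(a_k,s_k)=0$.

Along a further subsequence, $\zeta^k\to\zeta\in\partial f(\bar a,\bar s)$ and $\sigma^k\to\sigma\in K(\bar a,\zeta_a)$. The inequality in (i) follows in the limit. If $\lambda_i>0$, then $\lambda_i^k>0$ and $g^i(a_k,s_k)=0$ for large $k$. So $\sigma$ is sustained.

(ii) For $y\in Y$ we have $r(\bar a+ty,\bar s+tx)=o(t)$. Hence $D(\bar s+tx)$ contains a point $\bar a+ty+o(t)$. By Lipschitz continuity and Clarke regularity,

$$D_+V(\bar s;x)\ge f'\big((\bar a,\bar s);(y,x)\big)\ge\zeta_a\cdot y+\zeta_s\cdot x .$$

The linear program $\max_{y\in Y}\zeta_a\cdot y$ is feasible, and by (i) it is bounded. Its dual is the minimization of $\pi$ over $K(\bar a,\zeta_a)$. Linear programming duality completes the proof. ■

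## 4.2 Directional Differentiability

**Theorem 9** *Fix a direction $x$. Suppose that, for every $a\in A^*(\bar s)$, the objective is Clarke regular at $(a,\bar s)$, the error bound holds at $a$ in direction $x$, and $(a,\zeta_a)$ is consistent in direction $x$ for every $\zeta\in\partial f(a,\bar s)$. Then $V'(\bar s;x)$ exists, is finite, and*

$$V'(\bar s;x)=\max_{a\in A^*(\bar s)}\ \max_{\zeta\in\partial f(a,\bar s)}\ \min_{\sigma\in K(a,\zeta_a)}\big\{\zeta_s\cdot x-\sigma\cdot c_s(a,\bar s)x\big\}.\tag{4.1}$$

**Proof.** By Lemma 8(ii), the inner minimum is at most $D_+V(\bar s;x)$ for every pair $(a,\zeta)$. By Lemma 8(i) and consistency, it is at least $D^+V(\bar s;x)$ for one pair. ■

Proposition 7 and Robinson's theorem now give the following.

**Corollary 10** *Suppose that, for every $a\in A^*(\bar s)$, the objective is Clarke regular at $(a,\bar s)$ and CSCQ holds at $(a,\zeta_a)$ for every $\zeta\in\partial f(a,\bar s)$. Then (4.1) holds in every direction. For $f$ of class $C^1$ it reads*

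$$V'(\bar s;x)=\max_{a\in A^*(\bar s)}\ \min_{\sigma\in K(a,f_a(a,\bar s))}L_s(a,\bar s,\sigma)\cdot x .\tag{4.2}$$

*For a single direction, the MFCQ part of CSCQ may be replaced by the error bound in that direction.*

When each multiplier set is a singleton, (4.2) is Theorem 9 of [21]. The next example shows that the extension is strict.

**Example** (*CSCQ without unique multipliers or constant rank*). An agent chooses a net purchase $a_1\ge-1$ and a grade $a_2\in[-\frac12,\frac12]$, subject to a quota and a budget:

$$a_1\le s_1,\qquad(1+a_2)a_1\le s_2 .$$

Let $\bar s=0$. MFCQ holds at every feasible point. The quota and the budget bind at the same points, and once either is deleted the remaining binding gradients are independent. By Proposition 4(c), CSCQ holds at every $(a,v)$. Thus (4.1) holds for every Clarke regular objective.

Take, for instance, $f=a_1-a_2^4$. The solution is $a=0$, and the multipliers of the two constraints fill the segment $\lambda_1+\lambda_2=1$, so $V'(0;x)=\min\{x_1,x_2\}$. Here SMFCQ fails. Relaxed constant rank fails too, since the gradients $(1,0)$ and $(1+a_2,a_1)$ have rank one when $a_1=0$ and rank two otherwise. The budget constraint function is not convex, and the Hessian of the Lagrangian vanishes along the critical direction $(0,1)$ for every multiplier.

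## 4.3 Necessity of the Constraint Qualification

In this subsection $f$ is $C^1$. An *$\varepsilon$-modification at $\bar a\in A^*(\bar s)$* is a $C^1$ function $\psi:\mathbf R^n\to\mathbf R$ such that

- $|\psi|+|\nabla\psi|\le\varepsilon$ everywhere;
- $\psi(\bar a)=0$ and $\nabla\psi(\bar a)=0$;
- $\bar a$ is the only maximizer of $f(\cdot,\bar s)+\psi$ on $D(\bar s)$.

Replacing $f$ by $f+\psi$ changes neither the value at $\bar s$ nor the multipliers at $\bar a$. We write $V_\psi$ for the new value function.

**Lemma 11** *Let $\bar a\in A^*(\bar s)$. Let $F$ be a $C^1$ function with $F(\bar a)=0$, $\nabla F(\bar a)=f_a(\bar a,\bar s)$, and $F<0$ on $D(\bar s)\setminus\{\bar a\}$. For every $\varepsilon>0$ there is an $\varepsilon$-modification $\psi$ at $\bar a$ with the following properties, for any $x$ and any $t_k\to0^+$.*

*(i) If $a_k\to\bar a$, then*

$$f(a_k,\bar s+t_kx)+\psi(a_k)=V(\bar s)+F(a_k)+t_kf_s(\bar a,\bar s)\cdot x+o(t_k).$$

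*(ii) If $D_+V_\psi(\bar s;x)>-\infty$, then the modified program has optimal solutions at $\bar s+t_kx$ for large $k$, and they converge to $\bar a$.*

**Proof.** The function $E=F-f(\cdot,\bar s)+V(\bar s)$ vanishes at $\bar a$ together with its gradient. Let $\nu_\delta$ be smooth with values in $[0,1]$, equal to one for $|a-\bar a|\le\delta$ and to zero for $|a-\bar a|\ge2\delta$, with $|\nabla\nu_\delta|=O(1/\delta)$. Put

$$\psi=\nu_\delta E-\delta^2(1-\nu_\delta).$$

On the ball of radius $2\delta$ we have $E=o(\delta)$ and $\nabla E=o(1)$. So $|\psi|+|\nabla\psi|\le\varepsilon$ for small $\delta$. Moreover,

$$f(\cdot,\bar s)+\psi-V(\bar s)=\nu_\delta F+(1-\nu_\delta)\big(f(\cdot,\bar s)-V(\bar s)-\delta^2\big).$$

The right side is negative on $D(\bar s)\setminus\{\bar a\}$ and equals $F$ near $\bar a$. Thus $\psi$ is an $\varepsilon$-modification, and (i) follows from continuity of $f_s$.

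In (ii), the feasible sets are eventually nonempty, and the lower limit of the optimal values is at least $V(\bar s)$. By uniform compactness the solutions are bounded. Each cluster point solves the modified program at $\bar s$, and so equals $\bar a$. ■

We now construct an objective whose value function follows two different multipliers at alternating scales.

**Theorem 12** *Let $f$ be $C^1$, $\bar a\in A^*(\bar s)$ and $v=f_a(\bar a,\bar s)$. Suppose $(\bar a,v)$ is not consistent in direction $x$, so that there are $\sigma,\sigma'\in K(\bar a,v)$ with $\sigma$ sustained and $\pi(\sigma')<\pi(\sigma)$. Then for every $\varepsilon>0$ there is an $\varepsilon$-modification $\psi$ at $\bar a$ with*

$$D_+V_\psi(\bar s;x)\le L_s(\bar a,\bar s,\sigma')\cdot x<L_s(\bar a,\bar s,\sigma)\cdot x\le D^+V_\psi(\bar s;x).\tag{4.3}$$

**Proof.** Translate so that $\bar a=0$, and take $a_k,t_k$ as in (3.5). If $a_k=0$ for infinitely many $k$, then (3.4) with $b_k=0$ gives $\pi(\sigma)=0\le\pi(\sigma')$, which is false. We may therefore assume that $|a_k|$ and $t_k$ are positive and decrease strictly to zero.

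*Step 1: a penalty that is negligible along $a_k$.* Put

$$\omega(a)=\sum_{k\ge1}2^{-k}t_k^2\,\big((|a|^2-|a_k|^2)^+\big)^2 .$$

This function is $C^1$, nondecreasing in $|a|$, and positive for $a\ne0$. It vanishes at $0$ together with its gradient. Also $\omega(a_k)\le t_k^2|a_k|^4=o(t_k)$.

*Step 2: the scales.* We choose indices $k(1)<k(2)<\cdots$ and numbers $\tau_j>0$ recursively, writing $R_j=|a_{k(j)}|$. Start with $k(1)=1$. Given $k(j)$, choose $\tau_j<R_j/2$ so small that

$$\omega(a)\ge j\tau_j\qquad\text{for }|a|\ge R_j/2 .\tag{4.4}$$

Then choose $k(j+1)$ with $2R_{j+1}<\tau_j$.

Fix a smooth $\chi_0:\mathbf R\to[0,1]$, supported in $[\frac12,2]$, with $\chi_0(1)=1$. Let $\chi(a)=\sum_j\chi_0(|a|/R_j)$. The summands have disjoint supports. So $0\le\chi\le1$, the function $\chi$ is smooth away from $0$, and $|\nabla\chi(a)|=O(1/|a|)$. Furthermore, $\chi(a_{k(j)})=1$, and $\chi(a)=0$ when $\tau_j\le|a|<R_j/2$.

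*Step 3: the objective.* Let $\Delta=(\sigma-\sigma')\cdot c(\cdot,\bar s)$. Both multipliers belong to $K(0,v)$, so $\Delta(0)=0$ and $\nabla\Delta(0)=0$. Hence $\chi\Delta=o(|a|)$, and $\nabla(\chi\Delta)=\Delta\nabla\chi+\chi\nabla\Delta\to0$ as $a\to0$. It follows that

$$F=\sigma'\cdot c(\cdot,\bar s)+\chi\Delta-\omega=\big(\chi\sigma+(1-\chi)\sigma'\big)\cdot c(\cdot,\bar s)-\omega$$

is $C^1$, with $F(0)=0$ and $\nabla F(0)=v$. On $D(\bar s)$ we have $F\le-\omega$. Let $\psi$ be given by Lemma 11.

*Step 4: the upper Dini derivative.* For $k=k(j)$, relations (3.5) and (3.4), with $b_k=a_k$, give

$$F(a_k)=\sigma\cdot c(a_k,\bar s)-\omega(a_k)=t_k\pi(\sigma)+o(t_k).$$

Since $a_k$ is feasible at $\bar s+t_kx$, Lemma 11(i) yields the last inequality in (4.3).

*Step 5: the lower Dini derivative.* Suppose the first inequality in (4.3) fails. By Lemma 11(ii), the modified program has solutions $b_j\to0$ at $\bar s+\tau_jx$. By Lemma 11(i),

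$$\liminf_j F(b_j)/\tau_j>\pi(\sigma').\tag{4.5}$$

Feasibility of $b_j$ and (3.4) give

$$\sigma\cdot c(b_j,\bar s)\le\tau_j\pi(\sigma)+o(\tau_j),\qquad\sigma'\cdot c(b_j,\bar s)\le\tau_j\pi(\sigma')+o(\tau_j).$$

There are three possibilities for each $j$.

- If $|b_j|\ge R_j/2$, then (4.4) gives $F(b_j)\le\tau_j(\pi(\sigma)-j)+o(\tau_j)$.
- If $\tau_j\le|b_j|<R_j/2$, then $\chi(b_j)=0$, so $F(b_j)\le\tau_j\pi(\sigma')+o(\tau_j)$.
- If $|b_j|<\tau_j$, then $\Delta(b_j)=o(\tau_j)$, so again $F(b_j)\le\tau_j\pi(\sigma')+o(\tau_j)$.

Thus $\limsup_jF(b_j)/\tau_j\le\pi(\sigma')$, contradicting (4.5). ■

Theorems 9 and 12 settle the question for a fixed parameterization. Suppose $f$ is $C^1$, the error bound holds in direction $x$ at $\bar a\in A^*(\bar s)$, and $\varepsilon>0$. Then $V_\psi'(\bar s;x)$ exists for every $\varepsilon$-modification at $\bar a$ if and only if $(\bar a,f_a(\bar a,\bar s))$ is consistent in direction $x$.

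**Example** (*Convex constraints are not enough*). Maximize $a_1-a_2^2$ subject to $a_1\le s_1$, $a_1+a_2^2\le s_2$ and $a_1\ge-1$, with $\bar s=0$. The solution is $0$, MFCQ holds, and the multipliers of the first two constraints fill the segment $\lambda_1+\lambda_2=1$. At the feasible points $(-\tau^2,\tau)$ only the second constraint binds, so common slackness fails.

Here $\pi(\sigma)=\lambda_1x_1+\lambda_2x_2$, and the multiplier $(0,1)$ is sustained in every direction. If $x_2<x_1$, the first constraint cannot bind along the ray, so no other multiplier is sustained. Consistency therefore holds exactly when $x_2\le x_1$. When $x_1<x_2$, an arbitrarily small modification gives $D_+V_\psi(0;x)\le x_1<x_2\le D^+V_\psi(0;x)$.

Like SMFCQ, CSCQ does not refer to the way the parameter enters the program, and it involves the objective only through its solutions and its gradients there. This suggests the class against which it should be tested.

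A *variant* of (3.1) is a program with $C^1$ data $(\tilde f,\tilde c)$, having its own parameter space and reference parameter $\tilde s$, such that

- Assumption 1 holds, and $\tilde c(\cdot,\tilde s)=c(\cdot,\bar s)$;
- each of its optimal solutions $a$ at $\tilde s$ belongs to $A^*(\bar s)$ and satisfies $\tilde f_a(a,\tilde s)=f_a(a,\bar s)$.

Program (3.1) is a variant of itself.

Fix a smooth, compactly supported function $\xi$ equal to one near $D(\bar s)$. An *$\varepsilon$-shift* is a program with scalar parameter $t$, reference value $0$, and data

$$\tilde f(a,t)=f(a,\bar s)+\psi(a),\qquad\tilde c(a,t)=c(a,\bar s)+\xi(a)w(t).$$

Here $\psi$ is an $\varepsilon$-modification at some optimal solution, and $w$ is a $C^1$ curve with $w(0)=0$. Near $D(\bar s)$, only the right-hand sides of the constraints move. All feasible sets lie in the support of $\xi$, so every $\varepsilon$-shift is a variant.

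We can now state the main result.

**Theorem 13** *Under Assumption 1, if $f$ is $C^1$, the following are equivalent.*

*(a) CSCQ holds at $(a,f_a(a,\bar s))$ for every $a\in A^*(\bar s)$.*

*(b) The value function of every variant has finite directional derivatives in all directions at its reference parameter, given by formula (4.2) for that variant.*

*(c) For some $\varepsilon>0$, the value function of every $\varepsilon$-shift has a finite right derivative at $0$.*

**Proof.** Condition (a) passes to every variant, so it implies (b) by Corollary 10. Clearly (b) implies (c).

Suppose (a) fails at $\bar a$, which we take to be $0$. Put $v=f_a(0,\bar s)$ and $K=K(0,v)$, and let $\varepsilon>0$. In each of three exhaustive cases we construct an $\varepsilon$-shift with no finite right derivative.

*Case 1: common slackness fails.* After passing to a subsequence with constant binding set, we have feasible points $b_k\to0$ and fixed $\sigma,\sigma'\in K$ with

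$$\sigma\cdot c(b_k,\bar s)=0>\sigma'\cdot c(b_k,\bar s).$$

So there is an index $i$ with $\lambda_i'>0$ and $g^i(b_k,\bar s)<0$ for all $k$. Necessarily $\lambda_i=0$.

Let $w(t)=te_i$, where $e_i$ is the $i$th unit vector, and put $t_k=-g^i(b_k,\bar s)$. Then $t_k\to0^+$, because $i\in I(0)$. The point $b_k$ is feasible for the shifted constraints at $t_k$, and $\sigma\cdot\tilde c(b_k,t_k)=0$. Hence $\sigma$ is sustained in direction $1$, while

$$\pi(\sigma')=-\lambda_i'<0=\pi(\sigma).$$

Theorem 12, applied to the objective $f(\cdot,\bar s)$ and the shifted constraints, supplies the required $\psi$.

*Case 2: $K$ is nonempty and MFCQ fails.* Take $\sigma\in K$ and a nonzero $\sigma^0\in K(0,0)$, and let $w(t)=t\sigma^0$. Put

$$\beta(\rho)=\rho+\max_{|a|\le\rho}|c_a(a,\bar s)^T\sigma^0|,\qquad\omega(a)=\int_0^{|a|}\sqrt{\beta(\rho)}\,d\rho .$$

The function $\beta$ is continuous and increasing, with $\beta(0)=0$. So $\omega$ is $C^1$, is positive away from $0$, and has zero gradient at $0$. Moreover,

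$$|\sigma^0\cdot c(a,\bar s)|\le\int_0^{|a|}\beta(\rho)\,d\rho\le\sqrt{\beta(|a|)}\;\omega(a).$$

Apply Lemma 11 to the objective $f(\cdot,\bar s)$ and the shifted constraints, with $F=\sigma\cdot c(\cdot,\bar s)-\omega$. Suppose the resulting value function has a finite right derivative. Then for $t_k\to0^+$ there are solutions $b_k\to0$ with $F(b_k)/t_k$ bounded. Feasibility gives, for large $k$,

$$\sigma\cdot c(b_k,\bar s)\le-t_k\,\sigma\cdot\sigma^0,\qquad t_k|\sigma^0|^2\le-\sigma^0\cdot c(b_k,\bar s)\le\sqrt{\beta(|b_k|)}\;\omega(b_k).$$

Hence $\omega(b_k)/t_k\to\infty$ and $F(b_k)/t_k\to-\infty$, a contradiction.

*Case 3: $K$ is empty.* Farkas' lemma gives $d\in C(0)$ with $v\cdot d>0$. The violation vector

$$u(\tau)=\big(g(\tau d,\bar s)^+,\,h(\tau d,\bar s)\big)$$

is $o(\tau)$ as $\tau\to0^+$. Choose $\tau_k\to0^+$ such that $|u(\tau_k)|\le\tau_k/k^2$ and the numbers $t_k=\tau_k/k$ satisfy $t_{k+1}<t_k/4$. With $\chi_0$ as in the proof of Theorem 12, put

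$$w(t)=-\sum_k\chi_0(t/t_k)\,u(\tau_k).$$

The summands have disjoint supports, and on the $k$th support both $w(t)/t$ and $w'(t)$ are $O(1/k)$. So $w$ is $C^1$ with $w(0)=0$. For large $k$, the point $\tau_kd$ is feasible at $t_k$.

Take any $\varepsilon$-modification at $0$; one exists by Lemma 11 with $F(a)=f(a,\bar s)-V(\bar s)-|a|^2$. The objective at $\tau_kd$ exceeds $V(\bar s)$ by $kt_k(v\cdot d+o(1))$. The upper Dini derivative is therefore $+\infty$. ■

Two remarks are in order. First, necessity concerns robust differentiability. A particular program may be directionally differentiable without CSCQ, as the unmodified concave program in the last example is. Second, under MFCQ only Case 1 can occur. It is then enough to test the tightening of one inequality at a time.

There is also a version that does not refer to a given objective.

**Corollary 14** *Fix $C^1$ constraint functions $c(\cdot,\bar s)$ with nonempty compact feasible set. The following are equivalent.*

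*(a) MFCQ and the face condition hold at every feasible point.*

*(b) $V$ has finite directional derivatives at $\bar s$ for every $C^1$ objective and every parameterization of these constraints satisfying Assumption 1.*

*(c) Formula (4.1) holds in all directions for every Clarke regular objective and every such parameterization.*

**Proof.** Proposition 5 and Corollary 10 show that (a) implies (c), and (c) implies (b). Assume (b). Let $\bar a$ be feasible and $\sigma\in K(\bar a,v)$. The objective $\sigma\cdot c(a,\bar s)-|a-\bar a|^2$ has the unique maximizer $\bar a$, with gradient $v$. By Theorem 13, CSCQ holds at $(\bar a,v)$. Taking $\sigma=0$ gives MFCQ. Common slackness is vacuous when $K(\bar a,v)$ is empty, so Proposition 5 gives the face condition. ■

## 4.4 The Clarke Gradient and the Classical Envelope

**Corollary 15** *Let $f$ be $C^1$ and $A^*(\bar s)=\{\bar a\}$. Suppose CSCQ holds at $(\bar a,v)$, where $v=f_a(\bar a,\bar s)$. Then*

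$$\partial V(\bar s)=\{L_s(\bar a,\bar s,\sigma):\sigma\in K(\bar a,v)\},$$

*and $V$ is differentiable at $\bar s$ if and only if this set is a singleton.*

**Proof.** Call the right side $P$. It is convex, and it is compact by MFCQ. Gauvin and Dubeau [9] show that, under MFCQ and uniform compactness, $V$ is Lipschitz near $\bar s$ and $\partial V(\bar s)\subset P$.

By (4.2), $V'(\bar s;x)=\min_{z\in P}z\cdot x$. For $z\in P$ and every $x$, we thus have $-z\cdot x\le(-V)'(\bar s;x)\le(-V)^\circ(\bar s;x)$. Hence $-z\in\partial(-V)(\bar s)=-\partial V(\bar s)$.

Finally, a Lipschitz function on $\mathbf R^m$ is differentiable at a point exactly when its directional derivative there exists and is linear. The map $x\mapsto\min_{z\in P}z\cdot x$ is linear exactly when $P$ is a singleton. ■

# 5 Applications

After their Theorem 9, Morand, Reffett and Tarafdar consider a consumer with utility $a_1+\min\{a_2,a_3\}$. They note that conditions on primitives ensuring unique multipliers for nonsmooth objectives are not known. Since we do not need uniqueness, we can treat a broad class of such problems directly.

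Consider a household that turns purchases into services through Leontief technologies,

$$z_j(a,s)=\min_{l}\phi^{jl}(a,s),$$

where $j$ and $l$ range over finite sets. Its objective is $f(a,s)=U(a,z(a,s),s)$.

**Corollary 16** *Let $U$ be locally Lipschitz, Clarke regular, and nondecreasing in $z$. Let the functions $\phi^{jl}$, $g$ and $h$ be $C^1$, and affine in $a$ when $s=\bar s$. Under Assumption 1, if MFCQ holds at every optimal solution, then $V$ has finite directional derivatives at $\bar s$ in all directions.*

**Proof.** Choose $N$ so that every $\phi^{jl}(a,s)$ exceeds $-N$ for $s$ near $\bar s$ and $a\in D(s)$. Maximize $U(a,z,s)$ over $(a,z)$, subject to $a\in D(s)$ and $-N\le z_j\le\phi^{jl}(a,s)$ for all $j,l$. This program satisfies Assumption 1. By monotonicity it has value $V$ near $\bar s$, and each of its solutions $(a,z)$ at $\bar s$ has $a\in A^*(\bar s)$.

The lower bound on $z_j$ cannot bind together with an upper bound on $z_j$. So in any multiplier for $v=0$, the $z$-components of the defining equation force the multipliers of all new constraints to vanish. The others vanish by MFCQ at $a$. Thus MFCQ holds for the enlarged program.

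Its constraints are affine at $\bar s$, so Proposition 4(b) gives common slackness. Corollary 10 applies, and (4.1) for the enlarged program gives the derivative. ■

No concavity of $U$ is required. The corollary allows budget sets with increasing block tariffs, with prices as well as income among the parameters.

For the consumer above, take the budget $p_1a_1+a_2+a_3\le y$ with income $y>0$ and $a\ge0$. At $p_1=2$, the budget multiplier is $\frac12$ and the optimal $a_1$ ranges over $[0,y/2]$. The derivative for a price change $x$ is therefore $\max\{0,-yx/4\}$, in agreement with the direct computation in [21].

The same reasoning covers finite-horizon dynamic programs with affine constraints and Clarke regular, possibly nonconcave, period returns. Written as a single program, such a problem has a Clarke regular objective. If that program satisfies Assumption 1 and MFCQ at its optimal plans, its value is directionally differentiable in the initial state, even when the binding constraints are linearly dependent.

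# 6 Appendix: Mathematical Terminology

The *upper* and *lower Dini derivatives* $D^+V(s;x)$ and $D_+V(s;x)$ are the upper and lower limits of $(V(s+tx)-V(s))/t$ as $t\to0^+$. When they agree, their common value is the *directional derivative* $V'(s;x)$.

For a locally Lipschitz function $F$, the *Clarke derivative* and *Clarke gradient* are

$$F^\circ(z;d)=\limsup_{z'\to z,\ t\to0^+}\frac{F(z'+td)-F(z')}{t},$$

$$\partial F(z)=\{\zeta:\zeta\cdot d\le F^\circ(z;d)\text{ for all }d\}.$$

The function is *Clarke regular* at $z$ if $F'(z;d)$ exists and equals $F^\circ(z;d)$ for all $d$. This class contains $C^1$ functions and finite convex functions, and it is closed under finite sums and finite maxima.

We use the following facts from [7, Chapter 2].

1. The correspondence $\partial F$ is locally bounded and has closed graph.
2. At a local extremum $z$, we have $0\in\partial F(z)$.
3. $\partial(F+G)\subset\partial F+\partial G$, and $\partial(\alpha F)=\alpha\,\partial F$ for every real $\alpha$.
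4. If $H$ is $C^1$, then $\partial(F\circ H)(z)\subset H'(z)^T\partial F(H(z))$.

In particular, let $G$ be a scalar $C^1$ function. Then $\partial|G|(z)\subset[-1,1]\nabla G(z)$ and $\partial(G^+)(z)\subset[0,1]\nabla G(z)$, with $\partial(G^+)(z)=\{0\}$ when $G(z)<0$.
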